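# The Asymptotics of Posterior Entropy and Error Probability for Bayesian Selection Among Singular Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A finite parameter $X$ names one of several statistical models on a finite alphabet, each with a prior on its own continuous parameter, and $X$ is to be decided from a sample of size $n$. When two models meet, as nested models do, the Chernoff exponent of Kanaya and Han is zero. We determine what replaces it, without assuming identifiability, nonsingular Fisher information, nesting, or transversality. For models and priors definable in the o-minimal structure $\mathbb R_{\mathrm{an,exp}}$, the posterior entropy $H$ and the minimum error probability $P_e$ have a common polynomial exponent $a$, given by the largest pairwise overlap of the priors. It is finite and rational for bounded subanalytic models. If the letter probabilities are also bounded away from zero, $H$ and $P_e$ are asymptotically equivalent to definable functions of $n$. In that case, for $0<a<\infty$, the ratio $H/(P_e\log(1/P_e))$ converges to a limit at most $1/(1+a)$, whereas Fano's inequality gives only $1$. This constant is attained for every such $a$. For selection among binomial mixtures with up to $k+1$ components, $P_e$ has exact order $n^{-1/4}(\log n)^{k-3/4}$, provided that there are at least $2k$ trials, the success probabilities stay away from $0$ and $1$, and the prior densities are bounded above and below.**

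***Index Terms*—Bayesian model selection, posterior entropy, error probability, Fano's inequality, singular models, learning coefficient, o-minimality.**

## I. Introduction

Let $\mathcal Y$ be an alphabet of $d+1\ge2$ letters and $\Delta$ the simplex of distributions on it. A parameter $X$ takes values $x$ in a finite set $\mathcal X$, $|\mathcal X|\ge2$, with probabilities $\pi_x>0$. Given $X=x$, a distribution $\mathbf p\in\Delta$ is drawn from a prior $\mu_x$ with closed support $M_x$, and $Y_1,Y_2,\ldots$ are drawn independently from $\mathbf p$. Thus $X$ names a model and $\mathbf p$ is a nuisance parameter.

Write $H(n)=H(X\mid Y^n)$ for the posterior entropy and $P_e(n)$ for the error probability of the maximum *a posteriori* (MAP) estimator of $X$. With natural logarithms, the min-entropy bound and Fano's inequality give

$$P_e\le H\le P_e\log(1/P_e)+CP_e. \tag{1}$$

When each $\mu_x$ is a point mass, Kanaya and Han [1], building on work of Rényi and of Hellman and Raviv [2], proved that both quantities decay with the exponent

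$$D_*=\min_{x\ne x'}\ \min_{p\in M_x,\ p'\in M_{x'}}C(p,p'),$$

where $C(p,p')$ is the Chernoff information. This number is zero as soon as two supports meet, which is the usual situation in model selection.

For regular hypotheses, the resulting slower decay of the Bayes risk was studied by Rubin and Sethuraman [3] and by Johnson and Truax [4]. A smooth submodel of codimension $j$ gives the order $(\log n/n)^{j/2}$. Mixtures and other models with hidden variables, however, are singular where they meet their submodels. Watanabe's theory [5] describes their marginal likelihood at a *fixed* true distribution through the learning coefficient. The criterion of Drton and Plummer [6] and the bounds of Chambaz and Rousseau [7] also concern a fixed truth. These results do not determine $P_e$ or $H$, which are governed by true distributions that approach a competing model as $n$ grows. The relevance of the local geometry of such approaches is emphasized in [8] and [9]. To our knowledge, the asymptotics of $P_e$ and $H$ have not been determined for general singular models.

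We call a set or function *definable* if it can be described by a first-order formula in real constants, $+$, $\times$, $<$, $\exp$, and analytic functions restricted to compact cubes. This is the structure $\mathbb R_{\mathrm{an,exp}}$. Omitting $\exp$ gives the structure $\mathbb R_{\mathrm{an}}$ of (globally) *subanalytic* sets and functions. We use three conditions on the models.

- They are *tame* if each $\mu_x$ is the image of a definable probability density on a Euclidean space under a definable map into $\Delta$. Examples are latent class models and Bayesian networks with hidden nodes, with Dirichlet or logistic-normal priors.
- They are *subanalytic* if these densities and maps are subanalytic, and the densities are bounded with bounded support.
- They are *positive* if, for some $\tau>0$, every $M_x$ lies in $\Delta_\tau=\{p:\min_yp(y)\ge\tau\}$.

Theorem 1 identifies the common polynomial exponent $a$ of $H$ and $P_e$ for all tame models that meet. Like the theorem of [1], it requires no positivity. Theorem 2 shows that, for tame positive models that meet, both quantities are asymptotically equivalent to definable functions. Theorem 3 shows for tame positive models with $0<a<\infty$ that

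$$\lim_{n\to\infty}\frac{H(n)}{P_e(n)\log(1/P_e(n))}\le\frac1{1+a}. \tag{2}$$

Theorem 4 gives the leading constants for a class of positive nested problems, in which (2) is an equality. Theorem 5 treats the number of components of a binomial mixture.

The main tool for Theorem 2 is Lemma 1, which says that integrals of nonnegative definable functions are definable up to an arbitrarily small relative error. Exact results on subanalytic volumes are due to Comte, Lion, and Rolin [10]. They do not apply directly here, because the integrands involve exponentials and the minimum of several integrals.

## II. Preliminaries

The symbols $c,C$ denote positive constants independent of $n$. We write $f\asymp g$ if $cg\le f\le Cg$ eventually, and $f\sim g$ if $f/g\to1$. A positive function is *regularly varying* with index $\alpha$ if $f(su)/f(u)\to s^\alpha$ for every $s>0$, with arguments rounded in the case of sequences. Norms and balls $B(q,r)$ are Euclidean, and $D(q\Vert p)$ is the relative entropy.

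Put

$$Z_x(q,n)=\pi_x\int e^{-nD(q\Vert p)}\,d\mu_x(p),\qquad \mathbf Z=(Z_x)_{x\in\mathcal X}.$$

The probability that $X=x$ and $Y^n$ has type $q$ is $\nu_n(q)Z_x(q,n)$, where $\nu_n(q)$ is the probability of the type $q$ under $q$ itself. Hence

$$P_e(n)=\sum_q\nu_n(q)\,\Phi_e(\mathbf Z(q,n)),\qquad H(n)=\sum_q\nu_n(q)\,\Phi_H(\mathbf Z(q,n)), \tag{3}$$

where

$$\Phi_e(z)=\min_x\sum_{x'\ne x}z_{x'},\qquad \Phi_H(z)=\sum_xz_x\log\frac{\sum_{x'}z_{x'}}{z_x}.$$

Both functions are nondecreasing in each coordinate, homogeneous of degree one, and Hölder continuous of order $1/2$ on bounded sets.

Uniformly on $\Delta_{\tau/3}$, Stirling's formula gives

$$\nu_n(q)=(1+O(1/n))\,(2\pi n)^{-d/2}\prod_yq(y)^{-1/2}. \tag{4}$$

On the same set, $D(q\Vert p)\le C\|q-p\|^2$, and differentiation gives

$$|D(q'\Vert p')-D(q\Vert p)|\le C\rho\,(\|q-p\|+\rho),\qquad \rho=\|q'-q\|+\|p'-p\|. \tag{5}$$

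We also use Pinsker's inequality $D(q\Vert p)\ge\|q-p\|^2/2$ and Hoeffding's bound $\Pr\{\|\hat q-\mathbf p\|>r\mid\mathbf p\}\le Ce^{-cnr^2}$ for the type $\hat q$ of $Y^n$.

We need three published facts.

**(F1)** [11], [12] The structures $\mathbb R_{\mathrm{an}}$ and $\mathbb R_{\mathrm{an,exp}}$ are o-minimal and admit $C^1$ cell decomposition. In particular, a definable function of one variable is eventually $C^1$ and monotone. A positive subanalytic function of $\epsilon\downarrow0$ is asymptotic to $c\epsilon^\alpha$ with $\alpha$ rational.

**(F2)** [11, Sec. 4] Every definable function is piecewise given by terms built from restricted analytic functions, field operations, $\exp$, and $\log$.

**(F3)** [11, Sec. 3] Let $\mathbb K\subset\mathbb M$ be models of the theory of $\mathbb R_{\mathrm{an}}$, with $\mathbb M$ generated over $\mathbb K$ by $N$ elements. Then the natural value group of $\mathbb M$ has rational rank at most $N$ over that of $\mathbb K$. That is, among any $N+1$ nonzero elements of $\mathbb M$, some nontrivial product of integer powers is within a bounded real factor of an element of $\mathbb K$.

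The proof of the first lemma adapts Rosenlicht's asymptotic integration in Hardy fields of finite rank [13] to functions with parameters.

*Lemma 1:* Let $f:\mathbb R^m\times\mathbb R^k\to[0,\infty]$ be definable and let $\eta>0$. There is a definable $F:\mathbb R^m\to[0,\infty]$ such that

$$e^{-\eta}F(t)\le\int f(t,s)\,ds\le e^\eta F(t)\qquad\text{for all }t.$$

*Proof:* By Tonelli's theorem and induction we may take $k=1$. We may also take $f$ finite: the set of $t$ for which $f(t,\cdot)$ is infinite on an interval is definable, and for other $t$ it is infinite at only finitely many points.

Since $\eta$ is arbitrary, it suffices to cover $\mathbb R^{m+1}$ by finitely many sets of the forms

$$\{f=0\},\qquad\{s=\theta(t)\},\qquad\{|\partial_sg/f-1|<\eta\},$$

with $\theta$ and $g$ definable. Indeed, cell decomposition then cuts the $s$-axis into boundedly many intervals with definable endpoints. On each of them either $f$ vanishes, or one of the functions $g$ is $C^1$ and satisfies the third condition. We take for $F$ the sum of the increments of these functions.

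By the compactness theorem of first-order logic, it is enough to show that each point $(t,s)$ of each elementary extension of $\mathbb R_{\mathrm{an,exp}}$ lies in one such set. Let $\mathbb K\subset\mathbb F$ be the definable closures of $t$ and of $(t,s)$. We may assume that $s\notin\mathbb K$ and $f=f(t,s)\ne0$.

By o-minimality, a statement with parameters in $\mathbb K$ that holds at $s$ holds on an open interval around $s$ with endpoints in $\mathbb K\cup\{\pm\infty\}$. All intervals below are of this kind. It follows that $\partial_s$ induces a derivation $'$ on $\mathbb F$ with kernel $\mathbb K$, and that any $h\in\mathbb F\setminus\mathbb K$ can replace $s$ as the variable.

An element is *finite* if it is bounded by a real number. Write $u\approx v$ if $u/v$ and $v/u$ are finite, and call $u\neq0$ *new* if $u\approx b$ holds for no $b\in\mathbb K$. Choose a variable $h$, put $u=f/h'$, and denote $d/dh$ by a dot. We need $g\in\mathbb F$ with $|\dot g/u-1|<\eta$.

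If $u$ is not new, then $u/b-1$ is infinitesimal for some $b\in\mathbb K$, and $g=bh$ works. If $u$ is new, put $v=u/\dot u$ and distinguish three cases.

1. Suppose $\dot v$ is finite with standard part $\kappa\ne-1$. Then $g=uv/(1+\kappa)$ works, because $d(uv)/dh=u(1+\dot v)$.

2. Suppose $\dot v$ is infinite. On an interval around $h$, the function $v$ is nonzero and $C^1$, with $|\dot v|>1/\eta$. So $|v|$ decreases toward an endpoint $b\in\mathbb K$, and $|v|>|h-b|/\eta$. Then $g=u(h-b)$ works, because $\dot g/u=1+(h-b)/v$.

3. Suppose $\dot v+1$ is infinitesimal. Take an interval around $h$ on which $u,v$ are nonzero and $C^1$, with $|\dot v+1|<1/2$.

   We claim that $v$ is new. Otherwise we could shrink the interval so that $|v|$ stays within fixed real factors of some $b>0$ in $\mathbb K$. Its length would be at most $Cb$, and $|\dot u/u|\le C/b$ on it. Then $u$ would be within a finite factor of its value at the midpoint, which lies in $\mathbb K$. This is impossible since $u$ is new.

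   As in case 2, $|v|$ decreases toward an endpoint $b\in\mathbb K$, where it has a limit $v_*\in\mathbb K$. Thus $|v|\approx v_*+|h-b|$. Since $v$ is new, $v\approx h-b$.

Start with $h_0=s$. Whenever case 3 occurs for $h_j$, with associated elements $u_j,v_j,b_j$, try again with $h_{j+1}=\log|v_j|$. It remains to show that this process stops.

Suppose it does not. Every $z_j=h_j-b_j\approx v_j$ is new. The element $z_{j+1}=\log|v_j|-b_{j+1}$ is infinite, since otherwise $v_j\approx e^{b_{j+1}}$. Moreover, $b_{j+1}/\log|v_j|$ is finite, since otherwise $z_{j+1}\approx b_{j+1}$. Therefore $z_{j+1}/z_j$ is infinitesimal for $j\ge1$.

Now a relation $\prod_{j=i}^l|v_j|^{e_j}\approx b\in\mathbb K$, with integers $e_j$ and $e_i\ne0$, would give on taking logarithms

$$\sum_{j=i}^le_jz_{j+1}=b'+(\text{a finite element}),\qquad b'\in\mathbb K.$$

The left side is dominated by its first term, so $z_{i+1}$ would not be new. Hence no such relation exists.

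On the other hand, by (F2), $f$ is the value of a term at $(t,s)$. Let $\mathbb M$ be generated under subanalytic functions by $\mathbb K$ and the values $\sigma_1,\ldots,\sigma_N$ of all its subterms. The chain rule shows inductively that $\sigma_i'\in\mathbb M$. Every element of $\mathbb M$ is a subanalytic function, over $\mathbb K$, of a subanalytically independent subset of the $\sigma_i$, and such a function is $C^1$ at that point. Thus $\mathbb M$ is closed under the derivation. Since

$$h_0'=1,\qquad u_j=f/h_j',\qquad v_j=f/u_j',\qquad h_{j+1}'=v_j'/v_j,$$

all the $v_j$ belong to $\mathbb M$. This contradicts (F3). ∎

The next lemma is less precise, but it stays within the subanalytic class. Let $\chi(u)=u(1+\log(1/u))$ on $[0,1]$, and let $\chi_k$ be its $k$th iterate. The function $\chi_k$ is increasing and concave, and $\chi_k(u)\le u(1+\log(1/u))^k$.

*Lemma 2:* If $f:\mathbb R^m\times[0,1]^k\to[0,1]$ is subanalytic, there is a subanalytic $F$ with

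$$F(t)\le\int f(t,s)\,ds\le\chi_k(F(t)).$$

*Proof:* For $k=1$, the length $\ell(t,u)$ of $\{s:f(t,s)>u\}$ is subanalytic by cell decomposition. Put $F(t)=\sup_{u>0}u\,\ell(t,u)$. Then

$$F\le\int f\,ds=\int_0^1\ell(t,u)\,du\le\int_0^1\min(1,F/u)\,du=\chi(F).$$

The general case follows by induction and Jensen's inequality. ∎

For $z\in\mathbb R^{d+1}$, let $V_x(z,\epsilon)=\mu_x\{p:\|\sqrt p-z\|\le\epsilon\}$. Define the *overlap* of the priors by

$$\beta(\epsilon)=\max_{x\ne x'}\ \epsilon^{-d-1}\int\min\{V_x(z,\epsilon),V_{x'}(z,\epsilon)\}\,dz.$$

It is positive for all $\epsilon$ if two supports meet. The following bounds use the Hellinger testing method of Le Cam [14].

*Lemma 3:* For arbitrary priors and every $A>0$, there is a constant $C_A$ such that, for large $n$,

$$c\,\beta\Big(\frac1{4\sqrt n}\Big)\le P_e(n)\le C\beta\Big(C_A\sqrt{\frac{\log n}n}\Big)+n^{-A}.$$

*Proof:* For finite measures $\mu,\mu'$ on $\Delta$, let $e(\mu,\mu')$ be the sum over $y^n$ of the minimum of their mixture likelihoods. This functional is superadditive, and $P_e\ge c\,e(\mu_x,\mu_{x'})$ for $x\neq x'$.

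Take $\epsilon=1/(4\sqrt n)$. Each prior is a constant times $\epsilon^{-d-1}$ times the integral over $z$ of its restrictions to the sets $\{\|\sqrt p-z\|\le\epsilon\}$. For $p,p'$ in one such set, the total variation distance between the $n$-fold products is at most $\sqrt n\,\|\sqrt p-\sqrt{p'}\|\le1/2$. So $e$, evaluated at the two restrictions, is at least $\frac12\min(V_x,V_{x'})$. Integration gives the lower bound.

For the upper bound, use $D(q\Vert p)\ge\|\sqrt q-\sqrt p\|^2$ and the method of types. If $r$ is a large multiple of $\sqrt{\log n/n}$, then $\|\sqrt{\hat q}-\sqrt{\mathbf p}\|\le r$ except with probability $n^{-A}$. Draw $z$ uniformly from $B(\sqrt{\hat q},r)$ and choose the $x$ maximizing $V_x(z,2r)$. Outside the exceptional event, the joint density of $X=x$ and $z$ is at most $Cr^{-d-1}V_x(z,2r)$. This rule therefore has error at most $C\beta(2r)+n^{-A}$. ∎

Next we replace the sums (3) by integrals. For $\Phi\in\{\Phi_e,\Phi_H\}$, let $S_\Phi(n)$ be the corresponding sum and put

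$$J_\Phi(n)=\Big(\frac n{2\pi}\Big)^{d/2}\int_\Delta\Phi(\mathbf Z(q,n))\prod_yq(y)^{-1/2}\,dq,$$

where $dq$ is Lebesgue measure in the first $d$ coordinates.

*Lemma 4:* For positive models, $S_\Phi(n)=e^{-n(D_*+o(1))}$ and $S_\Phi\asymp J_\Phi$. If two supports meet, then $S_\Phi\sim J_\Phi$.

*Proof:* For $p\in M_x$ and $p'\in M_{x'}$, $x\neq x'$, let $q^*\propto p^sp'^{1-s}$ be the Chernoff distribution. It lies in $\Delta_\tau$, and

$$sD(q\Vert p)+(1-s)D(q\Vert p')=C(p,p')+D(q\Vert q^*).$$

Thus $\Phi_e(\mathbf Z(q,n))\le e^{-nD_*}$ for every $q$, and $\Phi_e(\mathbf Z(q,n))\le e^{-n(D_*+c)}$ for $q\notin\Delta_{2\tau/3}$. By Fano's inequality, the same bounds hold for $\Phi_H$ up to a factor $O(n)$.

For a pair attaining $D_*$, we have $D(q^*\Vert p)=D(q^*\Vert p')=D_*$, and all neighborhoods of $p$ and $p'$ have positive prior mass. A type near $q^*$ therefore contributes $e^{-n(D_*+o(1))}$. This proves the first assertion. It also shows that points outside $\Delta_{2\tau/3}$ are negligible in both $S_\Phi$ and $J_\Phi$.

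Attach to each type $q\in\Delta_{\tau/2}$ the cube $q+[0,1/n)^d$ in the first $d$ coordinates. For large $n$, these cubes cover $\Delta_{2\tau/3}$ and lie in $\Delta_{\tau/3}$. For $q'$ in the cube of $q$, (5) gives

$$n|D(q'\Vert p)-D(q\Vert p)|\le C(\|q-p\|+1/n).$$

Hence $Z_x(q',n)\asymp Z_x(q,n)$, and (4) yields $S_\Phi\asymp J_\Phi$.

If two supports meet, then $D_*=0$. Splitting the integral over $p$ at $\|q-p\|=\eta$ gives, for large $n$,

$$Z_x(q',n)\le e^{C\eta}Z_x(q,n)+e^{-n\eta^2/3},$$

and likewise with $q,q'$ exchanged. By Hölder continuity, the last term has an exponentially small total effect, which is negligible against $S_\Phi=e^{-o(n)}$. Letting $\eta\downarrow0$ proves $S_\Phi\sim J_\Phi$. ∎

The last lemma supplies lower bounds for nested problems. Label two of the models $0$ and $1$.

*Lemma 5:* Let the models be positive, and fix $0<b<\lambda_1-\lambda_0$. Let $\tilde\mu_n\le\mu_1$ be measures. Suppose that for $\tilde\mu_n$-almost every $p$ there is a point $p_0\in M_0$ such that $D(p\Vert p_0)\le b\log n/n$ and, uniformly,

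$$\mu_0\big(B(p_0,n^{-1/2})\big)\ge n^{-\lambda_0-o(1)},\qquad \tilde\mu_n\big(B(p,n^{-1/2}\log n)\big)\le n^{-\lambda_1+o(1)}.$$

Then

$$P_e(n)\ge(1-o(1))\,\pi_1\tilde\mu_n(\Delta),$$

$$H(n)\ge(1-o(1))\,\pi_1\int\big[(\lambda_1-\lambda_0)\log n-nD(p\Vert p_0)\big]\,d\tilde\mu_n(p).$$

*Proof:* Define $\tilde Z_1$ using $\tilde\mu_n$ in place of $\mu_1$. By monotonicity,

$$\Phi_e(\mathbf Z)\ge\min(Z_0,\tilde Z_1),\qquad \Phi_H(\mathbf Z)\ge\tilde Z_1\log(1+Z_0/\tilde Z_1).$$

Given $p$, the type satisfies $\|\hat q-p\|\le(\log n)^{1/4}n^{-1/2}$ with probability $1-o(1)$. On this event, Pinsker's inequality gives $\tilde Z_1(\hat q,n)\le n^{-\lambda_1+o(1)}$, and (5) gives $Z_0(\hat q,n)\ge n^{-\lambda_0-o(1)}e^{-nD(p\Vert p_0)}$. Therefore

$$\log(Z_0/\tilde Z_1)\ge(\lambda_1-\lambda_0)\log n-nD(p\Vert p_0)-o(\log n)\ge c\log n.$$

Substitution in (3) proves both bounds. ∎

## III. Theorems and Proofs

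We begin with the polynomial counterpart of the minimum Chernoff information.

*Theorem 1:* Let the models be tame, and suppose two supports meet. Then the limit

$$a=\lim_{\epsilon\downarrow0}\frac{\log\beta(\epsilon)}{2\log\epsilon}\in[0,\infty]$$

exists, and

$$\lim_{n\to\infty}\frac{-\log P_e(n)}{\log n}=\lim_{n\to\infty}\frac{-\log H(n)}{\log n}=a.$$

If the models are subanalytic, then $a$ is finite and rational, and both quantities equal $n^{-a}(\log n)^{O(1)}$.

*Proof:* Apply Lemma 1 first to $V_x$ and then to the integral over $z$. This shows that $\beta$ is within constant factors of a positive definable function, so the limit exists by (F1). Lemma 3 identifies it with the exponent of $P_e$, and (1) with that of $H$.

In the subanalytic case, rescale the bounded domains and densities and use Lemma 2 for both integrations. Since $\chi_k$ is increasing, it commutes with minima. Jensen's inequality then gives a positive subanalytic $F$ and an integer $k$ with

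$$cF(\epsilon)\le\epsilon^{d+1}\beta(\epsilon)\le C\chi_k(F(\epsilon)).$$

By (F1), $\beta(\epsilon)=\epsilon^{2a}(\log(1/\epsilon))^{O(1)}$ with $a$ rational. Lemma 3 and (1) finish the proof. ∎

The exponent cannot be recovered from the learning coefficients at individual points. For example, put uniform priors on the arcs $v=0$ and $v=u^j$ in local coordinates inside a two-dimensional simplex. Each model has learning coefficient $1/2$ at each of its points, but $\beta(\epsilon)\asymp\epsilon^{1/j}$, so $a=1/(2j)$.

Under positivity we can pass from exponents to asymptotic equivalence.

*Theorem 2:* Let the models be tame and positive. There are definable functions $g_e,g_H$ with $P_e\asymp g_e$ and $H\asymp g_H$. If two supports meet, they can be chosen so that

$$P_e(n)\sim g_e(n),\qquad H(n)\sim g_H(n).$$

In that case, if $a<\infty$, both quantities are regularly varying with index $-a$. If the models are also subanalytic, there are real numbers $b\le b'\le b+1$ with

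$$P_e(n)=n^{-a}(\log n)^{b+o(1)},\qquad H(n)=n^{-a}(\log n)^{b'+o(1)}.$$

*Proof:* The function $Z_x(q,n)$ is the integral over the parameter space of a nonnegative definable function. By Lemma 1, it is within a factor $e^{\eta}$ of a definable function. Monotonicity and homogeneity give the same conclusion for $\Phi(\mathbf Z(q,n))$. A second application of Lemma 1 yields a definable $g_\eta$ with

$$e^{-2\eta}\le J_\Phi(n)/g_\eta(n)\le e^{2\eta}.$$

For each $\eta$, the definable ratio $g_\eta/g_1$ converges. So the upper and lower limits of $J_\Phi/g_1$ are finite and positive, and differ by a factor of at most $e^{4\eta}$. They are therefore equal, and $J_\Phi\sim g$ for a constant multiple $g$ of $g_1$. Lemma 4 proves the first two assertions.

The definable function $ng'(n)/g(n)$ has a limit, which is $-a$ by Theorem 1 and l'Hôpital's rule. This gives regular variation. In the subanalytic case, $\log(n^ag(n))/\log\log n$ is definable and bounded, so it converges. The relation between $b$ and $b'$ follows from (1). ∎

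We now prove (2). The improvement over Fano's inequality comes from comparing different sample sizes: a posterior that is badly wrong at size $n$ is likely to remain wrong at a substantially larger size.

*Theorem 3:* Let the models be positive, with otherwise arbitrary priors. If $P_e$ is regularly varying with index $-a$, where $0<a<\infty$, then

$$\limsup_{n\to\infty}\frac{H(n)}{P_e(n)\log(1/P_e(n))}\le\frac1{1+a}.$$

For tame positive models whose exponent in Theorem 1 satisfies $0<a<\infty$, the hypothesis holds and the ratio converges.

*Proof:* The last assertion follows from Theorem 2 and (F1). For the inequality, write $P_e=P_e(n)$ and $L=\log(1/P_e)\sim a\log n$. Let $\Lambda$ be minus the logarithm of the posterior probability of the true $X$ given $Y^n$, so that $H(n)=E\Lambda$. We have

$$E\min(\Lambda,1)\le2E(1-e^{-\Lambda})\le4P_e,\qquad \Pr\{\Lambda>t\}\le|\mathcal X|e^{-t}.$$

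Consequently,

$$H(n)=O(P_e)+L\int_{1/L}^1\Pr\{\Lambda>uL\}\,du,$$

and the integrand is at most $4P_e$. We shall show that, for $0<u<1$ and $1-u<s<1$,

$$\Pr\{\Lambda>uL\}\le(1+o(1))P_e(N)+o(P_e),\qquad N=\lceil n/s\rceil. \tag{6}$$

Since $P_e(N)/P_e\to s^a$, this implies $\limsup\Pr\{\Lambda>uL\}/P_e\le(1-u)^a$. The reverse Fatou lemma then proves the theorem.

To prove (6), choose $\eta>0$ such that

$$\gamma=\frac{u-(1-s)(1+\eta)}s>0.$$

Put $\rho=L^{1/4}/\sqrt n$ and $r=C_0\sqrt{L/n}$, with $C_0$ so large that $\Pr\{\|\hat q-\mathbf p\|>r\}=o(P_e)$. Let $\bar\mu=\sum_x\pi_x\mu_x$ and define

$$Z=\sum_xZ_x,\qquad W(q)=\bar\mu(B(q,r)),\qquad Z^{\mathrm{loc}}(q,n)=\int_{B(q,r)}e^{-nD(q\Vert p)}\,d\bar\mu(p).$$

We discard three events, each of probability $o(P_e)$.

The first is that $\|\hat q-\mathbf p\|>r$ or $Z^{\mathrm{loc}}(\hat q,n)<Z(\hat q,n)/2$. The posterior probability of $\|\hat q-\mathbf p\|>r$ is $1-Z^{\mathrm{loc}}/Z$, so Markov's inequality applies.

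The second is that $Z_X(\hat q,n)<e^{-(1+\eta)L}W(\hat q)$. A ball of radius $r$ contains $O((nr)^d)$ types. By (4), this event has probability at most

$$|\mathcal X|e^{-(1+\eta)L}\sum_q\nu_n(q)W(q)\le CL^{d/2}e^{-(1+\eta)L}.$$

The third is that $\Lambda>uL$ and $\rho<\|\hat q-\mathbf p\|\le r$. Let $m=\lfloor n/2\rfloor$, and let $Z_x^{\mathrm{far}}$ be the part of $Z_x$ coming from $\rho<\|q-p\|\le r$. Pinsker's inequality gives

$$Z_x(q,m)\ge e^{\sqrt L/4}Z_x^{\mathrm{far}}(q,n).$$

If $Z_x(q,n)<e^{-uL}Z(q,n)$, then for large $n$ some $x'\ne x$ satisfies

$$Z_{x'}(q,m)\ge Z_{x'}(q,n)\ge e^{uL}Z_x(q,n)/|\mathcal X|.$$

For these pairs $(x,q)$ we obtain $Z_x^{\mathrm{far}}(q,n)\le e^{-\sqrt L/4}\Phi_e(\mathbf Z(q,m))$. Round each relevant type $q$ to a nearest type with denominator $m$. This map is boundedly many-to-one. By (4) and (5), it changes $Z_x(q,m)$ by a bounded factor, and $\nu_m$ at the rounded type is comparable to $\nu_n(q)$. So the third event has probability at most $Ce^{-\sqrt L/4}P_e(m)=o(P_e)$.

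Suppose now that $\Lambda>uL$ and none of these events occurs. Then $\|\hat q-\mathbf p\|\le\rho$. Conditionally on $(X,\mathbf p,Y^n)$, the type $\hat q'$ of $Y^N$ satisfies $\|\hat q'-\hat q\|\le2\rho$ with probability $1-o(1)$, uniformly. We show that the MAP estimator at size $N$ is then wrong.

For every $p\in\Delta_\tau$, (5) and Pinsker's inequality give

$$ND(\hat q'\Vert p)-nD(\hat q\Vert p)\ge cn\|\hat q-p\|^2-Cn\rho\,(\|\hat q-p\|+\rho)\ge-C\sqrt L.$$

Hence

$$Z_X(\hat q',N)\le e^{o(L)}Z_X(\hat q,n). \tag{7}$$

For $p\in B(\hat q,r)$, (5) gives $N|D(\hat q'\Vert p)-D(\hat q\Vert p)|=O(L^{3/4})$. Jensen's inequality on this ball therefore yields

$$Z(\hat q',N)\ge e^{-o(L)}\,Z^{\mathrm{loc}}(\hat q,n)\left(\frac{Z^{\mathrm{loc}}(\hat q,n)}{W(\hat q)}\right)^{N/n-1}.$$

Here $Z^{\mathrm{loc}}(\hat q,n)\ge\frac12e^{uL}Z_X(\hat q,n)$ and $W(\hat q)\le e^{(1+\eta)L}Z_X(\hat q,n)$. Substitution gives

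$$Z(\hat q',N)\ge e^{(\gamma-o(1))L}Z_X(\hat q,n). \tag{8}$$

By (7) and (8), the posterior probability of the true $X$ at size $N$ is eventually below $1/|\mathcal X|$. This proves (6). ∎

Positivity cannot be omitted from Theorem 3. Take a binary alphabet, with $p(1)=0$ under model $0$ and with $p(1)$ having density $au^{a-1}$ on $[0,1]$ under model $1$. Only the all-zero sample is ambiguous, so

$$P_e\sim\pi_1\Gamma(a+1)n^{-a},\qquad H\sim P_e\log(1/P_e).$$

This parallels the role of a common support in the entropy bound of [2].

For explicit constants, take $\mathcal X=\{0,1\}$ and define

$$K(p)=\min_{p_0\in M_0}D(p\Vert p_0),\qquad T(t)=\mu_1\{p:K(p)\le t\}.$$

For positive subanalytic models with $T(t)>0$ and $T(0)=0$, the volume theorem of [10] gives $T(t)\sim ct^\kappa(\log(1/t))^{m-1}$, with $\kappa>0$ rational and $m$ a positive integer. Such tube volumes are studied for partial correlation tests in [9].

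*Theorem 4:* Let the two models be positive, and let $T$ be regularly varying at $0$ with index $\kappa>0$. Then

$$P_e(n)\le(1+o(1))\,\pi_1T(\kappa\log n/n). \tag{9}$$

Suppose also that there is $\lambda_0\ge0$ such that, for every $\eta>0$, some compact $G\subset M_0$ has the following properties.

1. For all small $t$, the points $p$ with $K(p)\le t$ whose minimum is attained in $G$ have $\mu_1$-mass at least $(1-\eta)T(t)$.
2. Uniformly in $q\in G$, $\mu_0(B(q,\epsilon))\ge\epsilon^{2\lambda_0+o(1)}$ and $\mu_1(B(q,\epsilon))\le\epsilon^{2(\lambda_0+\kappa)+o(1)}$.

Then

$$P_e(n)\sim\pi_1T\Big(\frac{\kappa\log n}n\Big),\qquad H(n)\sim\frac\kappa{1+\kappa}\,P_e(n)\log n. \tag{10}$$

*Proof:* Fix $\kappa'>\kappa$ and put $t_n=\kappa'\log n/n$. Decide $0$ if and only if $K(\hat q)\le t_n$. Let $\rho=(\log n)^{1/4}/\sqrt n$ and $r=C_0\sqrt{\log n/n}$, with $C_0$ so large that $\Pr\{\|\hat q-\mathbf p\|>r\}=o(T(t_n))$.

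Under model $0$, an error requires $D(\hat q\Vert\mathbf p)>t_n$. By (4), the types in $B(\mathbf p,r)$ with this property have total probability $O((\log n)^{d/2}n^{-\kappa'})=o(T(t_n))$.

Under model $1$, an error with $\|\hat q-\mathbf p\|\le\rho$ requires $K(\mathbf p)\le(1+o(1))t_n$, by (5). An error with $\rho<\|\hat q-\mathbf p\|\le r$ requires $K(\mathbf p)\le Ct_n$ and has conditional probability $o(1)$ given $\mathbf p$. The total error is thus at most $(1+o(1))\pi_1T(t_n)$. Letting $\kappa'\downarrow\kappa$ proves (9).

For the converse, put $t=\log n/n$ and fix $0<b<\kappa$. Apply Lemma 5 with $\lambda_1=\lambda_0+\kappa$, restricting $\mu_1$ to the points with $K\le bt$ whose minimum is attained in $G$. This gives $P_e\ge(1-\eta-o(1))\pi_1T(bt)$. Moreover,

$$\int_{K\le bt}(\kappa\log n-nK)\,d\mu_1\ge\log n\int_0^bT(vt)\,dv\sim\frac{b\log n}{1+\kappa}\,T(bt),$$

and the restriction to $G$ removes at most $\eta\kappa T(bt)\log n$ from this integral. Let $\eta\downarrow0$ and $b\uparrow\kappa$. We obtain the first relation in (10) and the lower bound in the second. Theorem 3 supplies the upper bound. ∎

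If $\mu_0$ is a point mass, conditions 1 and 2 hold automatically with $\lambda_0=0$. Thus (10) applies to a simple hypothesis against any positive alternative for which $T$ is regularly varying with positive index, however singular that alternative is. For an analytic alternative, $\kappa$ is its learning coefficient at the null distribution.

In particular, test a fair coin against a bias with density proportional to $|u-1/2|^{2a-1}$ on $[1/4,3/4]$. Then $\kappa=a$, and equality holds in (2). The constant $1/(1+a)$ is therefore best possible for every $a>0$.

Our last theorem concerns the number of mixture components. Fix $k\ge1$, $\ell\ge2k$, and a nondegenerate closed interval $I\subset(0,1)$. Model $j$ consists of the mixtures $\sum_{i=1}^jw_i\,\mathrm{Bin}(\ell,u_i)$ with $u_i\in I$. Its prior density on the product of the weight simplex and $I^j$ is bounded above and below by positive constants. The proof uses moment determinants and quadrature, as in [15] and [16].

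*Theorem 5:* For selection among these models with $j=1,\ldots,k+1$,

$$P_e(n)\asymp n^{-1/4}(\log n)^{k-3/4},\qquad H(n)\asymp n^{-1/4}(\log n)^{k+1/4}.$$

*Proof:* The Bernstein polynomials form a basis. So the distance between two mixtures is comparable to the largest difference between the first $\ell$ moments of their mixing measures.

Let $G=\sum_{i=0}^jw_i\delta_{u_i}$ have distinct atoms and positive weights, with $1\le j\le k$, and let $p$ be its mixture. Every monic polynomial $R$ of degree $j$ satisfies

$$\sum_i\frac{R(u_i)}{\prod_{l\ne i}(u_i-u_l)}=1,$$

and this is the only constraint on its values at the atoms. By the Cauchy–Schwarz inequality,

$$\gamma(G):=\min_R\int R^2\,dG=\left(\sum_i\frac1{w_i\prod_{l\ne i}(u_i-u_l)^2}\right)^{-1}.$$

If $G'$ has at most $j$ atoms, choose $R$ with roots in $I$ that vanishes on them. Then $\int R^2\,d(G-G')\ge\gamma(G)$. Conversely, the $j$-point Gauss quadrature of $G$ is a probability measure on $I$, and its error on each of the first $\ell$ moments is $O(\gamma(G))$. Hence

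$$\operatorname{dist}(p,M_j)\asymp\min_i\ w_i\prod_{l\ne i}(u_i-u_l)^2. \tag{11}$$

A product of $j$ independent variables with bounded densities on $[0,1]$ is at most $t$ with probability $O(t(1+\log^+(1/t))^{j-1})$. Also $Ew_i^{-1/2}<\infty$. Thus (11) gives

$$\mu_{j+1}\{\operatorname{dist}(p,M_j)\le\epsilon\}\le C\sqrt\epsilon\,(\log(1/\epsilon))^{j-1}.$$

From now on let $\epsilon=\sqrt{\log n/n}$. Choose the smallest $j$ with $\operatorname{dist}(\hat q,M_j)\le C_0\epsilon$, deciding arbitrarily if there is none. For large $C_0$, apart from an event of probability $O(1/n)$, this rule can err only if $X\geq2$ and $\operatorname{dist}(\mathbf p,M_{X-1})\le2C_0\epsilon$. This proves the upper bound on $P_e$, and (1) gives the upper bound on $H$.

For the lower bounds, we apply Lemma 5 with models $k$ and $k+1$ in the roles of $0$ and $1$. The parameter set of model $k$ is a convex body of dimension $2k-1$, and its parametrization is Lipschitz. So we may take $\lambda_0=k-1/2$ at every point of $M_k$.

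Let $h=n^{-\sigma}$ with $\sigma>0$ small. Obtain $\tilde\mu_n$ by restricting the parameters of model $k+1$ as follows. All weights are at least $1/(2k+2)$, the atom $u_1$ lies in the middle third of $I$, and

$$2h^{i/k}\le u_i-u_1\le h^{(i-1)/k}\quad(2\le i\le k),\qquad |u_0-u_1|\prod_{i=2}^k(u_i-u_1)\le c_0\sqrt\epsilon.$$

Integrating first over $u_0$ shows that

$$\tilde\mu_n(\Delta)\asymp\sqrt\epsilon\,(\log n)^{k-1}. \tag{12}$$

By (11), a small $c_0$ ensures that each such $p$ has a point $p_0\in M_k$ with $D(p\Vert p_0)\le\log n/(16n)$.

It remains to bound the mass of a ball. Below, $C_1$ denotes a constant depending only on $k$, which may increase from line to line. We have $|u_0-u_1|\le\sqrt\epsilon\,h^{-k}$. Merge these two atoms at their barycenter. This changes each moment by $O(\epsilon h^{-2k})$ and, for small $\sigma$, leaves $k$ atoms separated by at least $h/2$.

Take two parameter points in the restricted set whose mixtures are within $n^{-1/2}\log n$ of each other. Their merged measures $\bar G,\bar G'$ have moments within $\xi=n^{-1/2}h^{-C_1}$. Integrate against $\bar G'-\bar G$ the squared monic polynomial whose roots are the atoms of $\bar G$. This shows that each atom of $\bar G'$ is within $\sqrt\xi\,h^{-C_1}$ of an atom of $\bar G$. For small $\sigma$, the atoms are thereby matched in order.

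Next integrate the Hermite basis polynomials of degree at most $2k-1$ at the atoms of $\bar G$. Their coefficients are $O(h^{-C_1})$, and their second-order Taylor remainders at the matched atoms are $O(\xi h^{-C_1})$. The polynomials that select values show that corresponding weights differ by $O(\xi h^{-C_1})$. Those that select derivatives give the same bound for corresponding atoms.

The $2k-1$ merged parameters, together with $w_0$ and $u_0-u_1$, are coordinates with unit Jacobian. Consequently,

$$\tilde\mu_n\big(B(p,n^{-1/2}\log n)\big)\le C\,(n^{-1/2}h^{-C_1})^{2k-1}\sqrt\epsilon\,h^{-k}\le n^{-\lambda_0-1/8}$$

when $\sigma$ is small enough and $n$ is large. Lemma 5 applies with $\lambda_1=\lambda_0+1/8$ and $b=1/16$. Together with (12), it gives both lower bounds. ∎

The factor $(\log n)^{k-1}$ in (12) comes from mixtures in which all components are close together, at many different scales. An analysis confined to one colliding pair, with the other components well separated, would miss it.

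## IV. Conclusions

For tame models that meet, the two conclusions of [1] persist on a polynomial scale: posterior entropy and error probability share an exponent, and the hardest pair of models determines it. Under positivity and polynomial decay, that exponent also limits the gap between the two quantities, through the sharp bound (2).

Positivity is needed for (2), but not for Theorem 1. We have not proved the asymptotic equivalence of Theorem 2 without it. Nor does that theorem give a closed form for $g_e$ and $g_H$ in general.

The finite alphabet can be replaced by Gaussian observations in one respect. Suppose the $Y_i$ are Gaussian vectors with identity covariance, and that under each model the mean is a definable function of a parameter with a definable density. Then $P_e$ and $H$ are exactly integrals of $\Phi_e$ and $\Phi_H$ over the sample mean. The argument from Lemma 1 in the proof of Theorem 2 shows that both are asymptotically equivalent to definable functions, whether or not the models meet or are bounded.
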